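# A Short Proof of the Limit Theorem for the Plug-in Bandwidth Selector

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An elementary proof is given of the theorem of Park (1989) on the plug-in bandwidth selector in kernel density estimation. The kernel is a smooth, symmetric, compactly supported density, and the unknown density has compact support and Hölder smoothness $2+\nu$. The relative error of the selector is $O_P(n^{-4\nu/13})$ when $0<\nu\le1$, and is asymptotically normal at the rate $n^{-4/13}$ when $\nu\ge1$. The proof uses only Taylor's formula, the Cauchy–Schwarz inequality and the method of moments. It applies to every root of the defining equation and needs only a consistent estimator of scale.

## 1. Introduction

The plug-in method chooses the bandwidth of a kernel density estimator by inserting an estimate of $\int(f'')^2$ into the formula for the asymptotically optimal bandwidth. In the version of Park and Marron (1990), the pilot bandwidth for this estimate is itself a function of the bandwidth being sought, so the selector is the root of a random equation. They found its limit distribution for densities with more than four derivatives. Park (1989) showed that more than three suffice, and improved the rate for rougher densities.

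Park's proof expands two bias terms to the full order of smoothness of the density and bounds the remainders by a lemma of Hall and Marron (1989). For the stochastic part it refers to the proof of Park and Marron (1990). We know of no other proof of the theorem. The one given here is complete in itself and rests on three simplifications.

* Both bias terms are read from one exact identity for the fourth derivative of the density of $X_1-X_2$. No expansion depends on the order of smoothness.
* The random equation is handled by one variance bound, applied to its derivative in the pilot bandwidth. This both locates the roots and lets us replace the random pilot bandwidth by a fixed one. No grid, chaining or uniform higher-moment bound is needed.
* Normality is then needed at one nonrandom bandwidth only, where a short count of moments gives it.

The ingredients have earlier sources. The expression of the mean integrated squared error through the density of $X_1-X_2$ is in Hjort (1999), who notes earlier appearances. That this density is twice as smooth as $f$ is the point of the lemma of Hall and Marron (1989), and Giné and Nickl (2008) use it for the bias of estimators of $\int f^2$. Lemma 5.3 is a variance calculation of the kind in Hall and Marron (1987), based on the decomposition of Hoeffding (1948). Lemma 5.4 could be deduced from Hall (1984); we prove it directly by counting multigraphs, in the manner of Jammalamadaka and Janson (1986). Large roots are excluded by a crude form of the oversmoothing bound of Terrell and Scott (1985). In recent related work, Kabgani and Lotfian (2026) prove consistency of a plug-in rule with a nonrandom pilot bandwidth under weaker smoothness.

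Section 2 defines the selector and section 3 states the theorem. Section 4 records an extension to other pilot bandwidths. The proofs are in section 5.

## 2. The Plug-in Bandwidth Selector

Let $X_1,\dots,X_n$ be a random sample from a density $f$. For a kernel $K$ put $K_h(x)=K(x/h)/h$ and

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$

We write $R(g)=\int g^2$, $\sigma_K^2=\int u^2K(u)\,du$ and $\theta=R(f'')$. The target is a minimizer $h_{\rm MISE}$ of $\mathrm{MISE}(h)=E\int(\hat f_h-f)^2$. Its usual approximation is

$$h_0=\{R(K)/(\sigma_K^4\theta)\}^{1/5}n^{-1/5}.$$

Let $L=K*K$ and $\phi=K''*K''=L^{(4)}$. With pilot bandwidth $a$, the estimator of $\theta$ is

$$\hat R(a)=R(\hat f_a'')-n^{-1}a^{-5}R(K'')=n^{-2}a^{-5}\sum_{i\ne j}\phi\Big(\frac{X_i-X_j}{a}\Big).\tag{2.1}$$

Let $\lambda>0$ be a measure of the scale of $f$, and $\hat\lambda>0$ an estimator of it. The pilot bandwidth attached to $h$ is

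$$a(h)=c(\hat\lambda)\,h^{10/13}.\tag{2.2}$$

In the notation of Park (1989), $c(\lambda)=C_1(K)C_2(g_\lambda)$, where $g_\lambda$ is a reference density with scale $\lambda$. This is a positive constant times $\lambda^{3/13}$. We use only that $c$ is positive and continuous. The plug-in bandwidth $\hat h_{PI}$ is a positive root of

$$h=\big\{R(K)/\big(\sigma_K^4\hat R(a(h))\big)\big\}^{1/5}n^{-1/5},\qquad\text{that is,}\qquad (h/h_0)^5\,\hat R(a(h))=\theta.\tag{2.3}$$

## 3. The Theorem

The conditions are as follows.

(A1) The kernel $K$ is a symmetric, compactly supported probability density.

(A2) $K$ has four continuous derivatives.

(A3) $f$ has compact support and smoothness of order $\nu=\xi+\eta$, where $\xi\ge0$ is an integer and $0<\eta\le1$. This means that for some $M$ and all real $x,y$,
$$|f^{(2+\xi)}(x)-f^{(2+\xi)}(y)|\le M|x-y|^\eta .$$

(A4) $\hat\lambda\to\lambda$ in probability.

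These are implied by Park's conditions, which also require Hölder continuity in (A2) and $\sqrt n$-consistency in (A4). Put

$$\alpha=c(\lambda)\{R(K)/(\sigma_K^4\theta)\}^{2/13}.$$

**Theorem 3.1** Assume (A1)–(A4). For all large $n$, $h_{\rm MISE}$ exists and (2.3) almost surely has a root. Let $\hat h_{PI}$ be any measurable choice of root. Then

(a) when $0<\nu\le1$,
$$\hat h_{PI}/h_{\rm MISE}-1=O_P(n^{-4\nu/13});$$

(b) when $\nu\ge1$,
$$n^{4/13}(\hat h_{PI}/h_{\rm MISE}-1)\Rightarrow N(\mu_{PI},\sigma_{PI}^2),$$
where
$$\mu_{PI}=\frac{\alpha^2\sigma_K^2R(f''')}{5\theta},\qquad \sigma_{PI}^2=\frac{2R(\phi)R(f)}{25\,\alpha^9\theta^2}.\tag{3.1}$$

This contains Theorem 3.2 of Park (1989), where (b) is stated for $\nu>1$. When $\nu=1$, $f'''$ is the almost everywhere derivative of the Lipschitz function $f''$.

**Remark 3.1** Substituting for $\alpha$ gives the constants in Park's form:

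$$\mu_{PI}=\tfrac15c(\lambda)^2R(f''')R(K)^{4/13}\sigma_K^{10/13}R(f'')^{-17/13},$$

$$\sigma_{PI}^2=\tfrac2{25}\sigma_K^{72/13}R(\phi)R(f)R(K)^{-18/13}R(f'')^{-8/13}/c(\lambda)^9 .$$

We have corrected two evident misprints in our copy of that paper. The factor $R(f''')$ in $\mu_{PI}$ appears there as $R(f'')$, although it is correct in Theorem 4.1 of the same paper. Also, the diagonal term in (2.1) is added there rather than subtracted. Adding it would give $\hat R$ a bias of order $n^{-3/13}$, which is incompatible with (b).

## 4. Other Plug-in Bandwidth Selectors

Park (1989) also considers pilot bandwidths proportional to other powers of $h$. Normalized to have order $n^{-2/13}$ at $h=h_0$, they are

$$a(h)=c(\hat\lambda)\,h^p\,n^{p/5-2/13},\tag{4.1}$$

where the positive continuous function $c$ may depend on $p$. The choice $p=10/13$ gives (2.2). Our argument covers $0<p<1$ without change; we make no claim for other $p$.

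**Theorem 4.1** Assume (A1)–(A4) and $0<p<1$. If (4.1) is used in (2.3), the conclusions of Theorem 3.1 hold with $\alpha=c(\lambda)\{R(K)/(\sigma_K^4\theta)\}^{p/5}$ in (3.1).

## 5. Proofs

Put $m=\min(\nu,1)$. Below, $C$ is a constant that may change from line to line but does not depend on $n$, on a bandwidth or on the argument of a function. All that we use of (A3) is that $f$ has compact support and

$$|f''(x)-f''(y)|\le C|x-y|^m.\tag{5.1}$$

Let $D(u)=\int f(x)f(x+u)\,dx$, the density of $X_1-X_2$. It is even, and $D(0)=R(f)$. Let $b(a)=E\hat R(a)-\theta$.

**Lemma 5.1** $D$ has four continuous derivatives and $|D^{(4)}(u)-\theta|\le C|u|^{2m}$. Moreover

$$|b(a)|\le C(a^{2m}+n^{-1})\quad\text{for all }a>0.\tag{5.2}$$

If $m=1$, then as $a\to0$,

$$b(a)=-\sigma_K^2R(f''')a^2+o(a^2)+O(n^{-1}).\tag{5.3}$$

**Proof** We have $D''(u)=\int f(x-u)f''(x)\,dx$. Differentiating twice more and completing the square,

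$$D^{(4)}(u)=\int f''(x-u)f''(x)\,dx=\theta-\Delta(u),\qquad \Delta(u)=\tfrac12\int\{f''(x-u)-f''(x)\}^2dx .$$

The last integrand vanishes outside two intervals of fixed length, so (5.1) gives $\Delta(u)\le C|u|^{2m}$. If $m=1$, dominated convergence gives $\Delta(u)/u^2\to R(f''')/2$ as $u\to0$. By (2.1) and four integrations by parts,

$$E\hat R(a)=(1-n^{-1})\,a^{-4}\int L^{(4)}(u)D(au)\,du=(1-n^{-1})\Big\{\theta-\int L(u)\Delta(au)\,du\Big\}.$$

This gives (5.2). It also gives (5.3), by dominated convergence and $\int u^2L=2\sigma_K^2$. ■

**Lemma 5.2** For large $n$ a minimizer $h_{\rm MISE}$ exists, and any such minimizer satisfies $h_{\rm MISE}/h_0-1=O(n^{-2m/5})$.

**Proof** Expanding the square in the definition,

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\int\{(1-n^{-1})L(u)-2K(u)\}D(hu)\,du+R(f).\tag{5.4}$$

Thus $\mathrm{MISE}(h_0)\to0$, while for fixed $n$, $\mathrm{MISE}(h)\to\infty$ as $h\to0$. Also $\mathrm{MISE}(h)\ge R(K_h*f-f)$. This lower bound is continuous in $h$ and tends to $R(f)$ as $h\to\infty$. It is positive, because the density $K_h*f$ has larger variance than $f$. Hence it is bounded away from zero on each $[\varepsilon,\infty)$. So minimizers exist for large $n$, and they tend to zero.

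Since $D$ is even, Lemma 5.1 and Taylor's formula give

$$D'(v)=D''(0)v+\theta v^3/6+O(|v|^{3+2m}).$$

Also $|D'(v)|\le C|v|$, $\int u^2(L-2K)=0$ and $\int u^4(L-2K)=6\sigma_K^4$. Differentiating (5.4) therefore gives

$$\mathrm{MISE}'(h)=-\frac{R(K)}{nh^2}+\sigma_K^4\theta h^3+O(h^{3+2m}+n^{-1}h).$$

At $h=h_{\rm MISE}$ this vanishes. Multiplying by $nh^2/R(K)$, we get

$$(h/h_0)^5\{1+O(h^{2m})\}=1+O(h^3).$$

As $h\to0$, it follows first that $h/h_0\to1$ and then that $h/h_0-1=O(h_0^{2m})$. ■

For a function $\psi$ put

$$U_\psi(a)=n^{-2}a^{-5}\sum_{i\ne j}\psi\{(X_i-X_j)/a\},$$

so that $\hat R=U_\phi$.

**Lemma 5.3** Let $\psi$ be even, continuous and compactly supported, with $\int\psi=\int u^2\psi=0$. Then for all $a>0$,

$$\operatorname{Var}U_\psi(a)\le C(n^{-2}a^{-9}+n^{-1}a^{2m-4}).$$

The conditions hold for $\phi(u)$ and for $u\phi'(u)$.

**Proof** Let

$$q(x)=E\psi\{(x-X_1)/a\}=a\int\psi(u)f(x-au)\,du.$$

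By (5.1), $f(x-au)$ differs from a quadratic polynomial in $u$ by at most $C|au|^{2+m}$. Since $\psi$ integrates quadratics to zero,

$$|q(x)|\le Ca^{3+m}.\tag{5.5}$$

Put $\bar q=Eq(X_1)$ and $H(x,y)=\psi\{(x-y)/a\}-q(x)-q(y)+\bar q$. Then $H$ is symmetric, $EH(x,X_1)=0$ for every $x$, and

$$U_\psi(a)-EU_\psi(a)=\frac{2}{n^2a^5}\sum_{i<j}H(X_i,X_j)+\frac{2(n-1)}{n^2a^5}\sum_i\{q(X_i)-\bar q\}.\tag{5.6}$$

All the summands are uncorrelated. By the same orthogonality,

$$EH(X_1,X_2)^2\le E\psi\{(X_1-X_2)/a\}^2=a\int\psi(u)^2D(au)\,du\le Ca.\tag{5.7}$$

So the two terms of (5.6) have variances at most $Cn^{-2}a^{-9}$ and $Cn^{-1}a^{2m-4}$. The last assertion follows from $\phi=L^{(4)}$ by integration by parts. ■

**Lemma 5.4** If $m=1$ and $a=\alpha n^{-2/13}$, then

$$na^{9/2}\{\hat R(a)-E\hat R(a)\}\Rightarrow N\big(0,\,2R(\phi)R(f)\big).$$

**Proof** Take $\psi=\phi$ in (5.6) and multiply by $na^{9/2}$. The second term then has variance $O(na^7)\to0$. The first becomes $2T$, where

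$$T=(n\sqrt a)^{-1}\sum_{i<j}H(X_i,X_j).$$

By (5.5), $H(x,y)=\phi\{(x-y)/a\}+O(a^4)$ uniformly. Using the boundedness of $f$ and the equality in (5.7), we obtain

$$|H|\le C,\qquad \sup_xE|H(x,X_1)|\le Ca,\qquad a^{-1}EH(X_1,X_2)^2\to\tau:=R(\phi)R(f).$$

Fix $k\ge1$ and expand $ET^k$. Each term corresponds to a list of $k$ pairs $\{i,j\}$, which we view as the edges of a multigraph. Let it have $v$ vertices and $r$ connected components, so that $r\le v/2$. If some vertex has degree one, the term is zero because $EH(x,X_1)=0$. Otherwise $v\le k$.

Choose a spanning forest, which has $v-r$ edges. Bound the factors $H$ outside it by $C$, and integrate out its leaves one at a time. This bounds the expected product by $Ca^{v-r}$. There are $O(n^v)$ lists with $v$ vertices, so those with given $v$ and $r$ contribute to $ET^k$ at most

$$Cn^va^{v-r}(n\sqrt a)^{-k}=C(n\sqrt a)^{v-k}a^{v/2-r}.$$

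Since $n\sqrt a\to\infty$ and $a\to0$, this tends to zero unless $v=k=2r$.

In that case $k$ is even and the multigraph consists of $k/2$ disjoint double edges. There are $(k-1)!!\,2^{-k/2}\,n(n-1)\cdots(n-k+1)$ such lists, each with expected product $\{EH(X_1,X_2)^2\}^{k/2}$. Thus $ET^k$ tends to $(k-1)!!\,(\tau/2)^{k/2}$ for even $k$, and to zero for odd $k$. These are the moments of $N(0,\tau/2)$, and convergence of all moments to those of a normal law implies convergence in distribution. ■

**Proof of Theorem 3.1** Put $\gamma=13/2$ and $a_0=\alpha n^{-2/13}$, and change the unknown from $h$ to

$$s=a(h)/a_0=\{c(\hat\lambda)/c(\lambda)\}(h/h_0)^{5/\gamma}.\tag{5.8}$$

Equation (2.3) becomes

$$G(s)=\theta_n,\qquad\text{where}\quad G(s)=s^\gamma\hat R(sa_0),\quad \theta_n=\theta\{c(\hat\lambda)/c(\lambda)\}^\gamma .$$

By (A4), $\theta_n\to\theta$ in probability. We take $n$ so large that $a_0\le1$.

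*Step 1: roots exist and are bounded.* For $s\ge1$, the density $\hat f_{sa_0}$ almost surely vanishes outside an interval $[y,y+\ell s]$, where $\ell$ depends only on the supports of $f$ and $K$. Integrating by parts gives $1=\frac12\int(x-y)^2\hat f''_{sa_0}(x)\,dx$. By the Cauchy–Schwarz inequality, $R(\hat f_{sa_0}'')\ge(\ell s)^{-5}$. Since $na_0^5\to\infty$, (2.1) shows that for large $n$ and all $s\ge1$,

$$G(s)\ge s^{\gamma-5}\{\ell^{-5}-n^{-1}a_0^{-5}R(K'')\}\ge\tfrac12\ell^{-5}s^{\gamma-5}.$$

On the other hand $G$ is continuous, and $|G(s)|\le Ca_0^{-5}s^{\gamma-5}\to0$ as $s\to0$. So a root exists. Moreover there is a constant $S>1$ such that all roots lie in $(0,S]$ whenever $\theta_n\le2\theta$. Thus the root $\hat s$ corresponding to $\hat h_{PI}$ satisfies $P(\hat s\le S)\to1$.

*Step 2: the random part of $G$.* Let $W(s)=G(s)-EG(s)$, which is continuous on $[0,S]$ with $W(0)=0$. Differentiating the sum in (2.1),

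$$G'(s)=s^{\gamma-1}U_\psi(sa_0),\qquad \psi(u)=(\gamma-5)\phi(u)-u\phi'(u).$$

As $\psi$ is bounded, $W'=G'-EG'$. Now $n^{-1}$ is a constant times $a_0^{13/2}$, so Lemma 5.3 gives, for $0<s\le S$,

$$EW'(s)^2\le Cs^{2\gamma-2}\big(s^{-9}a_0^4+s^{2m-4}a_0^{2m+5/2}\big)\le Cs^{2\gamma-11}a_0^{4m}.$$

The last inequality uses $m\le1$. Since $\gamma>5$, the bound is integrable over $(0,S]$. Hence $V=\{\int_0^SW'(s)^2ds\}^{1/2}$ satisfies $EV^2\le Ca_0^{4m}$. By the Cauchy–Schwarz inequality,

$$|W(s)-W(t)|\le V|s-t|^{1/2}\quad\text{for all }s,t\in[0,S],\qquad V=O_P(a_0^{2m}).\tag{5.9}$$

*Step 3: conclusion.* The equation for $\hat s$ reads

$$\theta_n=\hat s^\gamma\theta+\hat s^\gamma b(\hat sa_0)+W(\hat s).$$

By Step 1, (5.2), and (5.9) with $t=0$, the last two terms are $O_P(a_0^{2m})$. Therefore $\hat s\to1$ in probability. Now (5.9) with $t=1$ gives

$$\hat R(\hat sa_0)-\theta=b(\hat sa_0)+\hat s^{-\gamma}W(\hat s)=b(\hat sa_0)+W(1)+o_P(a_0^{2m}),$$

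and both leading terms are $O_P(a_0^{2m})=O_P(n^{-4m/13})$. By (2.3), $\hat h_{PI}/h_0=\{\hat R(\hat sa_0)/\theta\}^{-1/5}$. Since $2/5>4/13$, Lemma 5.2 lets us replace $h_0$ by $h_{\rm MISE}$, and we obtain

$$\frac{\hat h_{PI}}{h_{\rm MISE}}-1=-\frac{b(\hat sa_0)+W(1)}{5\theta}+o_P(n^{-4m/13}).\tag{5.10}$$

This proves (a).

If $\nu\ge1$, then $m=1$. By (5.3), $n^{4/13}b(\hat sa_0)\to-\alpha^2\sigma_K^2R(f''')$ in probability. Since $W(1)=\hat R(a_0)-E\hat R(a_0)$ and $na_0^{9/2}=\alpha^{9/2}n^{4/13}$, Lemma 5.4 gives

$$n^{4/13}W(1)\Rightarrow N\big(0,\,2\alpha^{-9}R(\phi)R(f)\big).$$

Inserting these two limits in (5.10) proves (b). ■

**Proof of Theorem 4.1** With $\alpha$ as stated, (5.8) holds with $\gamma=5/p$. The preceding proof used only that $\gamma>5$, which holds for $0<p<1$. ■

## References

(1) Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density, *Bernoulli*, 14, 47–61.

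(2) Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *Journal of Multivariate Analysis*, 14, 1–16.

(3) Hall, P. and Marron, J.S. (1987). Estimation of integrated squared density derivatives, *Statistics and Probability Letters*, 6, 109–115.

(4) Hall, P. and Marron, J.S. (1989). Lower bounds for bandwidth selection in density estimation, manuscript, as cited in Park (1989).

(5) Hjort, N.L. (1999). Towards semiparametric bandwidth selectors for kernel density estimators, report, University of Oslo; arXiv:2602.13518.

(6) Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Annals of Mathematical Statistics*, 19, 293–325.

(7) Jammalamadaka, S.R. and Janson, S. (1986). Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances, *Annals of Probability*, 14, 1347–1358.

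(8) Kabgani, A. and Lotfian, E. (2026). Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation, arXiv:2605.20550.

(9) Park, B.U. (1989). On the plug-in bandwidth selectors in kernel density estimation, *Journal of the Korean Statistical Society*, 18, 107–117.

(10) Park, B.U. and Marron, J.S. (1990). Comparison of data-driven bandwidth selectors, *Journal of the American Statistical Association*, 85, 66–72.

(11) Terrell, G.R. and Scott, D.W. (1985). Oversmoothed nonparametric density estimates, *Journal of the American Statistical Association*, 80, 209–214.
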